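\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Backtesting Expected Shortfall without Algorithmic Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
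\maketitle

\begin{abstract}
Risk forecasts are usually refitted on data that end just before the
outcome being forecast. Under serial dependence, each fit is then
correlated with its own evaluation observation. Existing theory for
machine-learning forecasts either discards recent data or proves
stability one algorithm at a time. We show that it can suffice for the
learner to ignore the order of its most recent observations. For a class
of Markov processes, possibly with latent states, the accumulated
out-of-sample error of every such learner obeys the square-root bound
that holds under independence, inflated by an explicit measure of the
information shared by consecutive observations. This factor is sharp up
to logarithms. When it is logarithmic, orthogonal Expected Shortfall (ES)
backtests with such learners, refitted at every date, require only
the usual fourth-root learning rate and moment bounds. In general, we
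find the tradeoff between dependence and learning rate, and show that
exceeding it by logarithmic factors can drive the size of the backtest to
one. The guarantee can fail when the predictors contain exact lags. For
that case we prove a counterpart for ensembles fitted on random
subsamples, with $\beta$-mixing as the only dependence condition.
\end{abstract}

\noindent\textit{Keywords:} Expected Shortfall; Forecast evaluation;
Machine learning; Algorithmic stability; Reverse martingales.
\par\noindent\textit{JEL:} C12; C22; C52; C53.

\section{Introduction}\label{sec:intro}

Forecasts of Value-at-Risk (VaR) and Expected Shortfall (ES) are now
produced by penalized regressions, tree ensembles, and neural networks,
with tuning parameters chosen from the data. These models are updated as
observations arrive and are judged by their subsequent performance.
Out-of-sample evaluation is attractive because it appears to require no
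knowledge of the algorithm. With dependent data this appearance is
misleading. The latest training observations carry information about the
next one, and a very small estimation error can invalidate a test if it
is aligned with that information at every date.

\citet{DEP} confront this problem in their orthogonal ES backtest.
Orthogonality makes the population effect of estimation second order,
but it does not control the dependence between a fit and its evaluation
observation. They control that dependence by showing that deleting the
latest observations barely moves the estimates. The verification is
specific to three linked Lasso programs with deterministic penalties.
It leaves open whether the backtest is valid for the other learners that
motivate it, or for the Lasso with cross-validated penalties. This paper
asks when no analysis of the algorithm is needed beyond its rate of
convergence.

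Our first contribution is an inequality. Call a learner $n$-blind if its
output is unchanged when its $n$ most recent training observations are
permuted. The learner may be discontinuous and arbitrarily complex. Let
$f_t$ be the function it produces at date $t$, let $Z_t$ be the next
observation, and let $\mu f_t$ be the mean of $f_t$ under the stationary
law. For Markov data satisfying Assumption~\ref{ass:dep} and $P$
evaluation dates, we prove that, up to logarithms,
\begin{equation}\label{eq:intro}
\E\Bigl|\sum_t\{f_t(Z_t)-\mu f_t\}\Bigr|
\lesssim
\sqrt{\Lambda_n\lceil P/n\rceil}\,
\Bigl(\sum_t\E[f_t(Z_t)^2+\mu f_t^2]\Bigr)^{1/2}.
\end{equation}
Here $\Lambda_n=\E\min(\Psi,n)$, where $\Psi$ is the likelihood ratio of
two consecutive observations relative to independence. Without its first
factor, \eqref{eq:intro} is the elementary bound for independent data.
The factor is attained up to logarithms by a kernel smoother, for every
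process in the class with $\Lambda_n$ above a logarithmic level and
every $P\ge n$.

Our second contribution is oracle equivalence for ES backtests with
arbitrary blind learners for VaR, ES, and the instrument. Suppose that
$n$ is comparable to $P$ and the learners converge at rate $r_T$. Apart
from logarithms and a bound on outliers, the requirements are
$r_T=o(P^{-1/4})$ and $r_T^2\Lambda_n\to0$. The first is familiar from
independent data \citep{CCDDHNR}. The second is new, and we show that it
cannot be relaxed by more than logarithmic factors. Thus the range of
validity depends on how much persistent information the data carry, and
not directly on the number of predictors.

Our third contribution concerns exact lags. They allow the last
observation to be read off an unordered sample, and a blind learner with
a nearly parametric rate can then make a correct model fail with
probability tending to one. Random subsampling removes this obstruction.
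For any $\beta$-mixing process, we prove a version of \eqref{eq:intro}
in which the description length of the fitted model takes the place of
$\Lambda_n$.

Our work relates to two literatures. In forecast evaluation,
\citet{West} extends the tests of \citet{DM} to repeatedly estimated
models through a linear expansion of the estimator. For machine
learning, \citet{EP} use a single training sample. \citet{Quaini} allows
general learners and refitting at every date, but separates training
from evaluation by a gap that grows with the sample. Inserting a gap is
simple, but it changes the forecasts under review. \citet{DEP} retain
the original forecasts and prove stability. Stability is also the
standard assumption in learning theory and predictive inference for
dependent data \citep{MR,JBPX}. \citet{BP} avoid it for split conformal
prediction, where the model is fitted once. Bagging provides stability
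on average over the deleted observation \citep{SBW}, whereas our problem
concerns specifically the latest ones. \citet{Nagel} shows that a
complex return forecaster with persistent predictors can act as a
recency-weighted average. The smoother in our lower bound uses the same
mechanism.

The second literature is probabilistic. Entropy arguments for the
asymptotic information in sums and symbol counts of stationary sequences
appear in \citet{BdH} and \citet{PT}. Quantities similar to
$\Lambda_n/n$ govern channel resolvability \citep{Hayashi}.
Decompositions into forward and backward martingales are due to
\citet{LZ}, and \citet{FPS} use time reversal to handle rough functions
of Brownian motion. We also use a weak Poincar\'e inequality in the
sense of \citet{RW}. What is new here is a forward--backward
decomposition conditional on the unordered training sample, together
with the quantitative entropy bound that makes it effective.

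Section~\ref{sec:setup} introduces the backtest, the learners, and the
dependence measure. Section~\ref{sec:theory} states the results, and
Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Backtesting with Repeated Estimation}\label{sec:setup}

\subsection{Set-up and the orthogonal score}

Let $D_t=(X_t,Y_{t+1})$, $t\in\mathbb Z$, be a stationary sequence of
predictors and outcomes, observed for $0\le t<T=R+P$. Its law and the
dimension of $X_t$ may depend on $T$. At each forecast origin
$t=R,\dots,T-1$, models are fitted using some or all of
$D_0,\dots,D_{t-1}$. Sums and maxima over $t$ refer to these $P$
origins. We write $\mu f$ and $\|f\|_j$ for the mean and the $L^j$ norm
of $f$ under the stationary law. If $f$ is estimated, it is held fixed
in these integrals.

\paragraph{Targets.}
Fix $\alpha\in(0,1)$ and let $q_0(X_t)$ be the conditional
$\alpha$-quantile of $Y_{t+1}$. With the pseudo-outcome
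$U(y,q)=q-\alpha^{-1}(q-y)_+$ of \citet{Barendse} and a population ES
forecast $e_0$, put
\[
\varepsilon_{t+1}=U(Y_{t+1},q_0(X_t))-e_0(X_t).
\]
The null hypothesis is $\E[\varepsilon_{t+1}\mid X_t]=0$. As in
\citet{DEP}, it does not condition on the whole past. The instrument
$k_0(X_t)\in\mathbb R^{d_w}$, with $d_w$ fixed, is a test function
residualized on the derivatives of the ES model.

\paragraph{Scores.}
Given fits $\widehat q_t,\widehat e_t,\widehat k_t$, the oracle and
feasible scores are
\[
S_{t+1}=k_0(X_t)\varepsilon_{t+1},\qquad
\widehat S_{t+1}=\widehat k_t(X_t)
\{U(Y_{t+1},\widehat q_t(X_t))-\widehat e_t(X_t)\}.
\]
The backtest compares $J_P=P\bar S'\widehat\Omega^{-1}\bar S$ with a
$\chi^2_{d_w}$ quantile. Here $\bar S$ is the average feasible score and
$\widehat\Omega$ is a kernel HAC estimator with bounded weights and
$L_P\ge1$ lags. Let $\widetilde\Omega$ be the same estimator computed
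from the oracle scores.

Define the error functions $\delta_t=\widehat q_t-q_0$,
$B_t=\widehat e_t-e_0$, $\Delta_t=\widehat k_t-k_0$, and
$G_t(x,y)=U(y,\widehat q_t(x))-U(y,q_0(x))$. Then
$\widehat S_{t+1}-S_{t+1}=f_t(D_t)$, where
\begin{equation}\label{eq:f}
f_t=k_0G_t-k_0B_t+\varepsilon\Delta_t+\Delta_t(G_t-B_t).
\end{equation}
Orthogonality controls $\sum_t\mu f_t$. Our subject is the remaining
term, $\sum_t\{f_t(D_t)-\mu f_t\}$.

\subsection{Order-blind learners}

We take $D_t$ to be a function of a state $Z_t$, which may have
unobserved components.

\begin{definition}[Blind rule]\label{def:blind}
A \emph{rule} at origin $t$ is a function $f_t(z)$ that depends, in a
jointly measurable way, on $(Z_s)_{s<t}$ and on a random seed
independent of the data. It is \emph{$n$-blind} if it is unchanged by
permutations of $Z_{t-n},\dots,Z_{t-1}$.
\end{definition}

An estimator that treats the rows of its rolling or expanding window
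symmetrically is $R$-blind. So is a procedure that starts by shuffling
the rows with a fresh seed, because sorting the rows before the shuffle
does not change the joint law of the data and the fits. This covers
random forests, boosting, networks retrained by stochastic gradient
descent, and cross-validation with random folds. Chronological
validation of such learners gives an $n$-blind rule if its last block
has at least $n$ rows. Any function of $n$-blind fits is $n$-blind, so
generated responses and generated instruments need no separate
treatment. Warm starts and exponential weighting are in general not
blind.

\subsection{Information shared by consecutive observations}

\begin{assumption}[Dependence]\label{ass:dep}
The sequence $(Z_t)$ is a stationary Markov chain on a standard Borel
space, with marginal law $\mu$ and transition kernel
$\psi(z,z')\mu(dz')$. The variable $\Psi=\psi(Z_0,Z_1)$ has finite mean.
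For some $\varrho_0\in(0,1)$ that does not depend on $T$,
\[
|\operatorname{Corr}(u(Z_0),v(Z_1))|\le\varrho_0
\quad\text{for all nonconstant }u,v\in L^2(\mu).
\]
\end{assumption}

The mean $\E\Psi=\iint\psi^2\,d\mu\,d\mu\ge1$ may grow with $T$. Its
finiteness makes the transition operator compact. For a fixed chain, the
correlation condition therefore fails only if there is an exact lag
identity $u(Z_t)=v(Z_{t+1})$ with $u$ nonconstant. Define
\begin{equation}\label{eq:Gamma}
\Lambda_n=\E\min(\Psi,n),\qquad
\ell_n=\log(en\,\E\Psi),\qquad
\Gamma=\Lambda_n\ell_n^4\lceil P/n\rceil .
\end{equation}

\paragraph{Examples.}
A chain on $N$ states that stays put with probability $1/2$, and is
otherwise redrawn uniformly, has $\Lambda_n\asymp\min(N,n)$. A Gaussian
first-order vector autoregression has
$\Lambda_n\le\E\Psi=\prod_j(1-\varrho_j^2)^{-1}$, where the $\varrho_j$
are the canonical correlations between consecutive states. If $D_t$ is
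any function of Markov factors $F_t$ and of iid shocks $u_t$ independent
of the factors, then $Z_t=(F_t,u_t)$ has the same $\Psi$ and the same
maximal correlation as $F_t$. In that case $\Lambda_n$ does not depend
on the number of predictors, while factors not revealed by $X_t$ can
make the scores serially correlated.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{A sharp inequality for blind rules}

For real-valued rules, let $V=\sum_t\E[f_t(Z_t)^2+\mu f_t^2]$. In this
subsection, $c$ and $C$ are positive constants that depend only on
$\varrho_0$.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass:dep}, every sequence of $n$-blind rules with
$V<\infty$ satisfies
\begin{equation}\label{eq:upper}
\E\Bigl|\sum_t\{f_t(Z_t)-\mu f_t\}\Bigr|\le C\sqrt{\Gamma V}.
\end{equation}
If $|f_t|\le b$ for all $t$, then also
\begin{equation}\label{eq:second}
\sum_t\E f_t(Z_t)^2\le2\sum_t\E\mu f_t^2+Cb^2\Gamma .
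\end{equation}
\end{theorem}

No relation between the rules at different origins is required.

\begin{theorem}[Lower bound for each process]\label{thm:lower}
Take any chain satisfying Assumption~\ref{ass:dep}, and suppose that
$P\ge n$ and $\Lambda_n\ge C\ell_n$ for a sufficiently large $C$. With
$\bar\psi=\min(\psi,n)$, the $n$-blind rules
\[
f_t(z)=\sum_{s=t-n}^{t-1}
\Bigl\{\bar\psi(Z_s,z)-\int\bar\psi(x,z)\,\mu(dx)\Bigr\}
\]
satisfy
$\E\sum_t\{f_t(Z_t)-\mu f_t\}\ge c\,\ell_n^{-5/2}\sqrt{\Gamma V}>0$.
\end{theorem}

These rules weight the training observations by their similarity to the
evaluation point. They do not use dates, but similar observations tend
to be recent when $\Lambda_n$ is large. In the excluded case
$\Lambda_n<C\ell_n$, the factor $\Gamma$ is itself logarithmic when
$P\asymp n$.

Learning rates are usually stated in probability, so the following form
of Theorem~\ref{thm:upper} is convenient.

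\begin{corollary}\label{cor:prob}
Under Assumption~\ref{ass:dep}, let $f_t$ be $n$-blind, with
$\max_t\|f_t\|_2=O_p(r_T)$ and $\max_t|f_t(Z_t)|=O_p(b_T)$ for positive
deterministic sequences $r_T,b_T$. Then
\[
\sum_t\{f_t(Z_t)-\mu f_t\}=O_p(r_T\sqrt{P\Gamma}+b_T\Gamma),
\qquad
\sum_tf_t(Z_t)^2=O_p(Pr_T^2+b_T^2\Gamma).
\]
\end{corollary}

Nothing here is specific to ES. The corollary applies equally to the
estimation error in any other backtesting score or in a loss
differential.

\begin{remark}[Higher-order dynamics]
Suppose $(Z_t)$ is Markov of order $m\le n$ and its consecutive blocks
of length $m$ satisfy Assumption~\ref{ass:dep}. Along each residue class
of origins modulo $m$, an $n$-blind rule is $\lfloor n/m\rfloor$-blind
for the block chain. Summing over classes and using Cauchy--Schwarz
gives Theorem~\ref{thm:upper} with $m\Gamma$ in place of $\Gamma$, where
$\Psi$ now refers to adjacent blocks.
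\end{remark}

\subsection{Oracle equivalence}

\begin{assumption}[Forecast targets]\label{ass:targets}
We have $\Pp(Y_{t+1}\le q_0(X_t)\mid X_t)=\alpha$. The conditional
density of $Y_{t+1}$ given $X_t$ is uniformly bounded within a fixed
distance of $q_0(X_t)$. Also,
$\|\E[\varepsilon_{t+1}\mid X_t]\|_2=O(r_T)$.
\end{assumption}

The last condition includes the null and, when $r_T\ge P^{-1/2}$, local
alternatives of order $P^{-1/2}$.

\begin{assumption}[Learners]\label{ass:learners}
The fits $\widehat q_t,\widehat e_t,\widehat k_t$ are $n$-blind, and
\[
\max_t(\|\delta_t\|_j+\|B_t\|_j+\|\Delta_t\|_j)=O_p(r_T).
\]
Here either $j=4$ and $\|k_0\|_4+\|\varepsilon\|_4=O(1)$, or $j=2$ and
$k_0$, $\widehat k_t$, and $\E[\varepsilon_{t+1}^2\mid X_t]$ are
uniformly bounded. In addition, $\max_t|\mu(k_0B_t)|=O_p(r_T^2)$ and
$\max_t|\widehat S_{t+1}-S_{t+1}|=O_p(b_T)$.
\end{assumption}

For a linear ES model, residualization gives $\mu(k_0B_t)=0$ exactly.
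The final condition only excludes very large outliers. It holds with
$b_T=P^{1/q}$ if the score errors have uniformly bounded $q$th moments.

\begin{theorem}[Oracle equivalence and backtest validity]\label{thm:ES}
Suppose Assumptions~\ref{ass:dep}, \ref{ass:targets}, and
\ref{ass:learners} hold, $P\to\infty$, and
\begin{equation}\label{eq:rates}
\sqrt P\,r_T^2\to0,\qquad r_T^2\Gamma\to0,\qquad b_T\Gamma=o(\sqrt P).
\end{equation}
Then $P^{-1/2}\sum_t(\widehat S_{t+1}-S_{t+1})=o_p(1)$. If also
$L_P(r_T+b_T\sqrt{\Gamma/P})\to0$, then
$\widehat\Omega-\widetilde\Omega=o_p(1)$. Consequently, whenever
$P^{-1/2}\sum_tS_{t+1}\Rightarrow N(\lambda,\Omega)$ and
$\widetilde\Omega\xrightarrow{p}\Omega\succ0$,
\[
J_P\Rightarrow\chi^2_{d_w}(\lambda'\Omega^{-1}\lambda).
\]
\end{theorem}

The two oracle limits involve no estimation. Sufficient conditions under
the null, where $\lambda=0$, are given by \citet{DEP}. If $\E\Psi$ is
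bounded, $n\asymp P$, and $b_T=P^{1/q}$ for some $q>2$, then
$\Gamma=O(\log^4P)$ and \eqref{eq:rates} reduces to $r_T=o(P^{-1/4})$.

The next result shows that the dependence restrictions are needed for
the backtest itself.

\begin{proposition}[Failure of the backtest]\label{prop:fail}
Let $n=R=P$, $L_P=\lfloor\log P\rfloor$, and $r_T=b_T=T^{-a}$, where
$1/4<a<1/2$. In each of the following cases there are processes
satisfying the null and Assumption~\ref{ass:targets}, and
expanding-window learners satisfying Assumption~\ref{ass:learners}, for
which $J_P\xrightarrow{p}\infty$.
\begin{enumerate}
\item[(i)] Assumption~\ref{ass:dep} and \eqref{eq:rates} hold, except
that $r_T^2\Gamma=O(\log^9T)$ replaces $r_T^2\Gamma\to0$.
\item[(ii)] The outcomes are iid, the only nonconstant predictor is the
sign of the previous outcome, and $\E\Psi=2$.
\end{enumerate}
\end{proposition}

\subsection{Lagged predictors and subsampling}

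Part (ii) shows that, with lagged predictors, blindness and learning
rates are not enough. Some further property of the procedure is needed,
and stability is one such property. Random subsampling is another. We
now drop Assumption~\ref{ass:dep} and let $(D_t)$ be any stationary
sequence, with $\beta(h)$ the $\beta$-mixing coefficient between
$(D_s)_{s\le0}$ and $(D_s)_{s\ge h}$.

A \emph{subsampled fit} is obtained as follows. At origin $t$, retain
each of $D_0,\dots,D_{t-1}$ with probability $\pi\in(0,1)$,
independently across rows and origins. Pass the unordered retained rows
to any algorithm whose output belongs to a fixed list of at most $e^d$
possibilities, where $d\ge1$. For $T\ge3$, choose $h\ge1$ with
$T^2\beta(h)\le1$, and set
\[
\Gamma_*=\frac{d\,h\log T}{(1-\pi)^h}.
\]

\begin{theorem}[Subsampled rules]\label{thm:sub}
Let $f_t$ be subsampled fits from a list of functions bounded by $b$,
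and let $V_0=\sum_t\E\mu f_t^2$. For an absolute constant $C$,
\[
\E\Bigl|\sum_t\{f_t(D_t)-\mu f_t\}\Bigr|
\le C(\sqrt{\Gamma_*V_0}+b\Gamma_*),
\qquad
\sum_t\E f_t(D_t)^2\le C(V_0+b^2\Gamma_*).
\]
\end{theorem}

\begin{corollary}[Backtesting ensembles]\label{cor:sub}
Let $(\widehat q_t,\widehat e_t,\widehat k_t)$ be the average of any
number of subsampled fits produced by the same algorithm. Suppose the
errors $(\delta_t,B_t,\Delta_t)$ of a single fit are uniformly bounded
and satisfy $\mu(k_0B_t)=0$ and
\[
\frac1P\sum_t\E(\|\delta_t\|_2^2+\|B_t\|_2^2+\|\Delta_t\|_2^2)\le r_T^2 .
\]
Suppose Assumption~\ref{ass:targets} holds, and $k_0$,
$\E[\varepsilon_{t+1}^2\mid X_t]$, and $\E|\varepsilon_{t+1}|^q$ are
uniformly bounded for some $q>2$. If $r_T=o(P^{-1/4})$ and
$\Gamma_*=o(P^{1/2-1/q})$, the conclusions of Theorem~\ref{thm:ES} hold
with $b_T=P^{1/q}$ and $\Gamma_*$ in place of $\Gamma$.
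\end{corollary}

Under geometric mixing, the choices $h\asymp\log T$ and $\pi=1/h$ give
$\Gamma_*\asymp d\log^2T$. A linear fit that selects $s$ of $p$
predictors, with coefficients on a grid of size polynomial in $T$, has
$d=O(s\log(pT))$, however the predictors and coefficients are chosen.

\subsection{From order-blindness to valid backtesting}

The proof of Theorem~\ref{thm:upper} has two parts. The first asks what
the unordered sample reveals about which of its elements came last, and
about the next observation. The ratio of the two posterior densities
telescopes as the sample grows. Because consecutive states are not
perfectly correlated, any departure of these densities from one lowers
the expected logarithm of the ratio. Relative entropy is nonnegative, so
the total departure is limited.

This bounds the bias at each origin, but it does not show that errors
cancel across overlapping windows. The second part uses time reversal.
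A blind rule is known to an observer moving forward in time. It is also
known to an observer who starts from the unordered sample and removes
the observations from last to first. We write $f_t(Z_t)-\mu f_t$ as a
martingale difference for the first observer, plus one for the second,
plus a remainder controlled by the first part. The fits at different
origins are never compared, which is why stability is not needed.

\section{Conclusions}\label{sec:concl}

For learners that ignore the order of recent observations, the cost of
serial dependence in out-of-sample evaluation is determined, up to
logarithms, by one functional of two consecutive states. This gives
validity conditions for orthogonal ES backtests that do not depend on
the algorithm, and examples that fail just beyond them. With lagged
predictors, subsampling supplies a corresponding guarantee.

The results take learning rates as inputs. They do not cover lagged
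predictors without subsampling, where the Lasso analysis of \citet{DEP}
applies and Proposition~\ref{prop:fail}(ii) rules out a guarantee for
all blind learners. We have not optimized the logarithmic factors or
studied finite-sample performance.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\numberwithin{equation}{section}
\section*{Appendix}

Besides the inequalities of Hoeffding and Bernstein, we use two standard
facts.

\emph{Blocking} \citep{Yu}. The joint law of $N$ blocks of a stationary
sequence, at successive distances at least $h$, is within
$(N-1)\beta(h)$ in total variation of the product of their laws.

\emph{Matrix Chernoff bound} \citep[Theorem~7.2.1]{Tropp}. Let $Y$ be a
sum of independent positive semidefinite matrices of norm at most $K$,
with $\|\E Y\|\le M$. For $K/M\le\vartheta\le1$,
\begin{equation}\label{eq:chernoff}
\Pp\{\|Y\|>(1+\vartheta)M\}
\le2\Bigl(1+\frac{\operatorname{tr}\E Y}{M}\Bigr)
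e^{-\vartheta^2M/(3K)} .
\end{equation}
This form follows by taking as the majorant of $\E Y$ the matrix
obtained by raising its top eigenvalue to $M$. It extends to a separable
Hilbert space by compressing to increasing finite-dimensional subspaces.

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Reductions and notation}

Write $\Lambda=\Lambda_n$ and $\ell=\ell_n$. Since
$x\min(x,1)\ge x-1/4$ for $x\ge0$, we have $\Lambda\ge3/4$. Let
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and let
$Qv(x)=\int\psi(x,y)v(y)\mu(dy)$. On centered functions, $Q$ and its
adjoint $Q^*$ have norm at most $\varrho_0$. Correlations at lag $m$ are
therefore at most $\varrho_0^m$. The density of $Z_m$ given $Z_0=x$ is
$(Q^*)^{m-1}\psi(x,\cdot)$, so the mixing coefficients of the chain
satisfy $\beta(m)\le\varrho_0^{m-1}\sqrt{\E\Psi}$. Hence there is an
integer $h$ with
\begin{equation}\label{eq:h}
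1\le h\le C_1\ell,\qquad\beta(h)\le n^{-5},
\end{equation}
where $C_1$ depends only on $\varrho_0$.

By conditioning and Jensen's inequality, we may treat the seeds as
fixed. Append an independent uniform variable to each $Z_t$, which
changes neither $\Psi$ nor the correlation bound, and identify the state
space with a Borel subset of $\mathbb R$. The states are then almost
surely distinct. For $1\le i\le n$, let $z_1<\dots<z_i$ be the order
statistics of $Z_1,\dots,Z_i$, and put
\[
\cH_i=\sigma\bigl((Z_s)_{s\le0},\,z_1,\dots,z_i\bigr).
\]

Split the origins into $\lceil P/n\rceil$ groups of at most $n$
consecutive dates. Within a group, shift time so that the origins are
$i+1$, $i=1,2,\dots$, and call the corresponding rules $F_i$. Since
$i\le n$, blindness makes $F_i$ measurable with respect to $\cH_i$. Pad
the group with zero rules if necessary. By Cauchy--Schwarz across
groups, it suffices to prove \eqref{eq:upper} and \eqref{eq:second} for
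$F_1,\dots,F_n$, evaluated at $Z_2,\dots,Z_{n+1}$, with $\Lambda\ell^4$
in place of $\Gamma$.

We often suppress the index $i$ and write $\Av=i^{-1}\sum_{j=1}^i$.
Let $J$ be the rank of $Z_i$, so that $Z_i=z_J$, and define
\[
a_j=i\,\Pp(J=j\mid\cH_i),\qquad g(y)=\Av a_j\psi(z_j,y).
\]
Given $\cH_i$, the pair $(J,Z_{i+1})$ has density $a_j\psi(z_j,y)$ with
respect to the product of the uniform law and $\mu$. In particular,
$Z_{i+1}$ has conditional law $\nu=g\mu$. Put
\[
\bar a=\Av\sqrt{a_j},\quad \bar g=\mu\sqrt g,\quad
\sigma_a^2=1-\bar a^2,\quad\sigma_g^2=1-\bar g^2,\quad
s_i^2=\sigma_a^2+\sigma_g^2 .
\]
Since $\Av a_j=\mu g=1$ and $\bar a,\bar g\in[0,1]$,
\begin{equation}\label{eq:hell}
\Av(\sqrt{a_j}-1)^2+\|\sqrt g-1\|^2\le2s_i^2 .
\end{equation}

\subsection{Truncated transition densities}

Let $\varrho_1=(1+\varrho_0)/2$, and fix $\vartheta\in(0,1]$ such that
$\varrho_2^2=(1+\vartheta)\varrho_1^2<1$. For a constant $c_0\in(0,1]$,
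set
\[
K_i=c_0i/\ell^2,\qquad\psi_i=\psi\one\{\psi\le K_i\},\qquad
\theta_i=\Pp(\Psi>K_i),
\]
\[
\zeta(x)=1-\int\psi_i(x,y)\mu(dy),\qquad
\phi_x=\psi_i(x,\cdot)-1+\zeta(x).
\]
Thus $\phi_x$ is centered and $\E\zeta(Z_0)=\theta_i$. Write
$\bar\phi=\Av\phi_{z_j}$ and $\bar\zeta=\Av\zeta(z_j)$. Let $E_i\in\cH_i$
be the event that
\[
\Av\langle\phi_{z_j},v\rangle^2\le\varrho_2^2\|v\|^2
\quad\text{for all }v\in L^2(\mu).
\]

\begin{lemma}\label{lem:trunc}
If $c_0$ is small enough, depending only on $\varrho_0$, then for
$i\le n$,
\[
\theta_i+\E\|\bar\phi\|^2\le C\Lambda\ell^2/i,
\qquad\Pp(E_i^c)\le Cn^{-2}.
\]
\end{lemma}

\begin{proof}
Since $K_i\le n$, Markov's inequality gives $\theta_i\le\Lambda/K_i$.
Also $\|\phi_x\|^2\le\int\psi_i(x,\cdot)^2d\mu\le K_i$ and
$\E\|\phi_{Z_0}\|^2\le\E[\Psi\one\{\Psi\le K_i\}]\le\Lambda$. By
stationarity, $1-\int\psi_i(x,\cdot)\mu(dx)$ takes values in $[0,1]$ and
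has mean $\theta_i$. Its centered version is $-\E\phi_{Z_0}$, so
$\|\E\phi_{Z_0}\|^2\le\theta_i$. Applying the correlation bound to each
coordinate in an orthonormal basis gives
$\E\|\bar\phi-\E\phi_{Z_0}\|^2\le C\Lambda/i$. This proves the first
claim.

For the second, take unit vectors $u,v$ with $v$ centered. Since
$xy\le(x+y)^2/4$,
\[
\E[u(Z_0)\langle\phi_{Z_0},v\rangle]
=\E[u(Z_0)v(Z_1)\one\{\Psi\le K_i\}]
\le\tfrac14\E\{u(Z_0)+v(Z_1)\}^2\le\varrho_1 .
\]
Thus $\E[\phi_{Z_0}\otimes\phi_{Z_0}]$ has norm at most $\varrho_1^2$ and
trace at most $\Lambda\le n$.

If $K_i\le1/4$, the event $E_i$ is certain. Otherwise
$i>\ell^2/(4c_0)\ge h$ for small $c_0$. Split $\{1,\dots,i\}$ into
residue classes modulo $h$. Each has size $N\ge i/(2h)$, so
$N/K_i\ge\ell/(2C_1c_0)$. For $N$ independent states,
\eqref{eq:chernoff} with $M=N\varrho_1^2$ shows that the average of
$\phi\otimes\phi$ has norm above $\varrho_2^2$ with probability at most
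\[
10n\exp\{-\vartheta^2\varrho_1^2\ell/(6C_1c_0)\}\le10n^{-3},
\]
provided $c_0$ is small. Blocking adds at most $Nn^{-5}$. The full
average is a convex combination of the $h\le n$ class averages, and a
union bound completes the proof.
\end{proof}

\subsection{The entropy bound}

\begin{lemma}\label{lem:entropy}
We have $\sum_{i=1}^n\E s_i^2\le C\Lambda\ell^4$.
\end{lemma}

\begin{proof}
\emph{Telescoping.}
Let $p_0(x;y)=\psi(x,y)$ and
\[
p_i(x;z_1,\dots,z_i;y)=\frac1{i!}\sum_\sigma
\psi(x,z_{\sigma(1)})\psi(z_{\sigma(1)},z_{\sigma(2)})\cdots
\psi(z_{\sigma(i)},y),
\]
where $\sigma$ ranges over permutations. Put
$N_i=\int p_i(Z_0;z_1,\dots,z_i;y)\mu(dy)$. Bayes' rule gives
\[
g(y)=\frac{p_i(Z_0;z_1,\dots,z_i;y)}{N_i},\qquad
a_j=\frac{p_{i-1}(Z_0;(z_l)_{l\ne j};z_j)}{N_i}.
\]
With $\Pi_i=p_i(Z_0;Z_1,\dots,Z_i;Z_{i+1})$, it follows that
\[
\omega_i:=\frac{g(Z_{i+1})}{a_J}=\frac{\Pi_i}{\Pi_{i-1}} .
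\]
The function $p_i$ is a probability density with respect to
$\mu^{\otimes(i+2)}$, and by symmetry $\E\log\Pi_i=\int p_i\log p_i$.
This is a relative entropy, hence nonnegative. By convexity it is at
most $(i+1)\E\log\Psi<\infty$. Therefore
\begin{equation}\label{eq:tele}
\sum_{i=1}^n\E\log\omega_i\ge-\E\log\Psi\ge-\ell .
\end{equation}

\emph{One step.}
Let $\Psi_i=\psi(Z_i,Z_{i+1})$. The conditional density of
$(J,Z_{i+1})$ shows that $\E[\omega_i/\Psi_i]\le1$. Apply
$\log x\le\log M+x/M$ to $\omega_i/\Psi_i$ with $M=n$, and to $\Psi_i$
with $M=n\E\Psi$. This gives
\[
\E[\log\omega_i\,\one\{\Psi_i>K_i\}]\le2\ell\theta_i+2/n .
\]
On the complementary event, $\log x\le2(\sqrt x-1)$ gives
\[
\E[\log\omega_i\,\one\{\Psi_i\le K_i\}]
\le2(\E\mathcal A_i-1+\theta_i),
\qquad
\mathcal A_i=\Av\sqrt{a_j}\,\langle\psi_i(z_j,\cdot),\sqrt g\rangle .
\]
Now $\langle\psi_i(z_j,\cdot),\sqrt g\rangle
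\le\bar g+\langle\phi_{z_j},\sqrt g-\bar g\rangle$ and
$\|\sqrt g-\bar g\|=\sigma_g$. Hence
\[
\mathcal A_i\le\bar a\bar g+\|\bar\phi\|\sigma_g
+\Av(\sqrt{a_j}-\bar a)\langle\phi_{z_j},\sqrt g-\bar g\rangle .
\]
The first term is at most $(\bar a^2+\bar g^2)/2=1-s_i^2/2$. By
Cauchy--Schwarz, the last is at most
$\varrho_2\sigma_a\sigma_g\le\varrho_2s_i^2/2$ on $E_i$, and at most
$\sqrt{K_i}\le\sqrt n$ everywhere. Consequently,
\[
\mathcal A_i\le1-\frac{1-\varrho_2}{4}s_i^2
+\frac{\|\bar\phi\|^2}{1-\varrho_2}+\sqrt n\,\one_{E_i^c}.
\]
Together with Lemma~\ref{lem:trunc}, these bounds yield
\[
\E\log\omega_i\le-\frac{1-\varrho_2}{2}\E s_i^2+\frac{C\Lambda\ell^3}{i}.
\]
Sum over $i$, and use \eqref{eq:tele} and $\sum_{i\le n}1/i\le\ell$.
\end{proof}

\subsection{A contraction given the unordered sample}

Fix $i$ and a realization of $\cH_i$. For $v\in L^2(\nu)$, define
\[
\cT v(y)=\E[Qv(Z_i)\mid\cH_i,Z_{i+1}=y]
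=\frac{\Av a_j\psi(z_j,y)Qv(z_j)}{g(y)},
\]
with value zero where $g(y)=0$. Given $\cH_i$, the map $v\mapsto Qv$ is
the conditional expectation of $v(Z_{i+1})$ given $Z_i$, and $\cT$ is
this map followed by its adjoint. Thus $\cT$ is self-adjoint on
$L^2(\nu)$ with $0\preceq\cT\preceq I$. It fixes constants, preserves
$\nu$-means, and does not increase supremum norms. Its Dirichlet form is
\[
\cD(v)=\langle v,(I-\cT)v\rangle_\nu=\Av a_j\Var_j(v),
\qquad \Var_j(v)=Q(v^2)(z_j)-\{Qv(z_j)\}^2 .
\]

\begin{lemma}\label{lem:contract}
There are a deterministic integer $1\le k\le C\ell$ and nonnegative
$\cH_i$-measurable variables $\eta_i$, with
$\sum_{i\le n}\E\eta_i\le C\Lambda\ell^4$, such that
\[
\|\cT^kF-\nu F\|_{L^1(\nu)}\le(\eta_i+1/n)^{1/2}\|F\|_{L^2(\nu)}
\quad\text{for all }F\in L^2(\nu).
\]
\end{lemma}

\begin{proof}
Let $|v|\le1$, $v_0=v-\mu v$, and $\sigma=\|v_0\|\le1$. Then
\[
Q(v_0^2)(z_j)\ge\{1-\zeta(z_j)\}\sigma^2+\langle\phi_{z_j},v_0^2\rangle .
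\]
The numbers $Qv_0(z_j)$ and $\langle\phi_{z_j},v_0\rangle$ are bounded by
$2$ in absolute value and differ by at most $2\zeta(z_j)$. Their squares
therefore differ by at most $8\zeta(z_j)$. Since $\|v_0^2\|\le2\sigma$,
on $E_i$ we obtain
\[
\Av\Var_j(v)\ge(1-\varrho_2^2)\sigma^2-2\sigma\|\bar\phi\|-9\bar\zeta ,
\]
so that $\sigma^2\le C\{\Av\Var_j(v)+\|\bar\phi\|^2+\bar\zeta\}$.

The inequalities $1\le2a_j+2(\sqrt{a_j}-1)^2$ and
$g\le2+2(\sqrt g-1)^2$, together with \eqref{eq:hell}, give
\[
\Av\Var_j(v)\le2\cD(v)+4s_i^2,\qquad
\Var_\nu(v)\le\nu v_0^2\le2\sigma^2+16s_i^2 .
\]
Off $E_i$ we use $\Var_\nu(v)\le1$. Hence, for a constant $C_2\ge1$ and
all $|v|\le1$,
\begin{equation}\label{eq:poincare}
\Var_\nu(v)\le C_2\cD(v)+\eta_i,\qquad
\eta_i=C_2(s_i^2+\|\bar\phi\|^2+\bar\zeta)+\one_{E_i^c}.
\end{equation}
Lemmas~\ref{lem:trunc} and \ref{lem:entropy} give the bound on
$\sum_i\E\eta_i$.

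Since $\cT^2\preceq\cT$, \eqref{eq:poincare} implies
\[
\Var_\nu(\cT v)\le\Var_\nu(v)-\cD(v)
\le(1-1/C_2)\Var_\nu(v)+\eta_i/C_2 .
\]
As $|\cT v|\le1$, this can be iterated. For $k=\lceil C_2\ell\rceil$ we
get $\Var_\nu(\cT^kv)\le\eta_i+1/n$. Finally, self-adjointness gives
\[
\|\cT^kF-\nu F\|_{L^1(\nu)}
=\sup_{|v|\le1}\langle F,\cT^kv-\nu v\rangle_\nu ,
\]
and Cauchy--Schwarz proves the claim.
\end{proof}

\subsection{Forward and backward martingales}

Restore the index $i$ on $\cT$, $\cD$, $\nu$, and $g$. Note that
$\E\nu_iF_i^2=\E F_i(Z_{i+1})^2$. The function
$u_i=\sum_{l=0}^{k-1}\cT_i^lF_i$ is $\cH_i$-measurable and satisfies
$u_i-\cT_iu_i=F_i-\cT_i^kF_i$. Therefore
\begin{equation}\label{eq:decomp}
F_i(Z_{i+1})-\mu F_i
=M_i^++M_i^-+\{\cT_i^kF_i(Z_{i+1})-\nu_iF_i\}+(\nu_i-\mu)F_i,
\end{equation}
where
\[
M_i^+=u_i(Z_{i+1})-Qu_i(Z_i),\qquad
M_i^-=Qu_i(Z_i)-\cT_iu_i(Z_{i+1}).
\]

The $M_i^+$ are martingale differences for the natural filtration of the
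chain. For the $M_i^-$, let $\mathcal B_i=\cH_i\vee\sigma(Z_s:s>i)$ for
$i\ge1$, and let $\mathcal B_0$ be generated by the whole chain. These
$\sigma$-fields decrease with $i$, because $\cH_i$ is determined by
$\cH_{i-1}$ and $Z_i$. The variable $M_i^-$ is
$\mathcal B_{i-1}$-measurable. By the Markov property,
\[
\E[Qu_i(Z_i)\mid\mathcal B_i]=\E[Qu_i(Z_i)\mid\cH_i,Z_{i+1}]
=\cT_iu_i(Z_{i+1}).
\]
Thus the $M_i^-$ are reverse martingale differences. Moreover,
\[
\E[(M_i^+)^2\mid\cH_i]=\cD_i(u_i),\qquad
\E[(M_i^-)^2\mid\cH_i]
=\langle u_i,(\cT_i-\cT_i^2)u_i\rangle_{\nu_i}\le\cD_i(u_i),
\]
and $\cD_i(u_i)=\langle u_i,(I-\cT_i^k)F_i\rangle_{\nu_i}\le k\nu_iF_i^2$.
Orthogonality within each sequence gives
\[
\E\Bigl|\sum_iM_i^+\Bigr|+\E\Bigl|\sum_iM_i^-\Bigr|\le2\sqrt{kV}.
\]

By Lemma~\ref{lem:contract} and Cauchy--Schwarz, the expected absolute
values of the third term in \eqref{eq:decomp} sum to at most
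$C\sqrt{\Lambda\ell^4V}$. For the last term, write
$g_i-1=(\sqrt{g_i}-1)(\sqrt{g_i}+1)$ to obtain
\[
|(\nu_i-\mu)F_i|\le\|\sqrt{g_i}-1\|\,(2\nu_iF_i^2+2\mu F_i^2)^{1/2}.
\]
By \eqref{eq:hell} and Lemma~\ref{lem:entropy}, its contribution has the
same bound. This proves \eqref{eq:upper}. If $|F_i|\le b$, then
$\nu_iF_i^2\le2\mu F_i^2+4b^2s_i^2$, and Lemma~\ref{lem:entropy} gives
\eqref{eq:second}.\qed

\section{Oracle equivalence and studentization}

\subsection{Proof of Corollary~\ref{cor:prob}}

Let $b'=b_T+r_T\sqrt{P/\Gamma}$ and $M\ge1$. Define $\widetilde f_t$ by
clipping $f_t$ to $[-Mb',Mb']$ and multiplying by
$\one\{\|f_t\|_2\le Mr_T\}$. This rule is $n$-blind. By
Theorem~\ref{thm:upper},
\[
\sum_t\E[\widetilde f_t(Z_t)^2+\mu\widetilde f_t^2]
\le CM^2(Pr_T^2+b_T^2\Gamma),
\]
\[
\E\Bigl|\sum_t\{\widetilde f_t(Z_t)-\mu\widetilde f_t\}\Bigr|
\le CM(r_T\sqrt{P\Gamma}+b_T\Gamma).
\]
The event that $\max_t\|f_t\|_2\le Mr_T$ and $\max_t|f_t(Z_t)|\le Mb_T$
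has probability arbitrarily close to one for large $M$. On it,
$\widetilde f_t(Z_t)=f_t(Z_t)$ for all $t$, and
\[
\sum_t|\mu\widetilde f_t-\mu f_t|\le\sum_t\frac{\mu f_t^2}{Mb'}
\le Mr_T\sqrt{P\Gamma}.
\]
Markov's inequality gives both claims.\qed

\subsection{Proof of Theorem~\ref{thm:ES}}

Let $A=1-\alpha^{-1}\one\{Y\le q_0(X)\}$, so that $\E[A\mid X]=0$. For
real $v$,
\begin{equation}\label{eq:lin}
U(Y,q_0+v)-U(Y,q_0)=Av-\mathcal N(v),\qquad
0\le\mathcal N(v)\le\frac{|v|}{\alpha}\one\{|Y-q_0|\le|v|\},
\end{equation}
and $\mathcal N$ is convex in $v$. The density bound gives
$\E[\mathcal N(v)\mid X]\le Cv^2$ for small $|v|$. For other $v$ the same
bound follows from $\mathcal N(v)\le|v|/\alpha$. Hence
$|\E[G_t\mid X]|\le C\delta_t^2$, with the fit held fixed. Also
$|G_t|\le|\delta_t|/\alpha$. By \eqref{eq:f},
\[
|\mu f_t|\le C\mu(|k_0|\delta_t^2)+|\mu(k_0B_t)|
+C\|\Delta_t\|_2(r_T+\|\delta_t\|_2+\|B_t\|_2).
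\]
Under either version of Assumption~\ref{ass:learners}, H\"older's
inequality gives $\max_t|\mu f_t|=O_p(r_T^2)$ and
$\max_t\|f_t\|_2=O_p(r_T)$. Corollary~\ref{cor:prob}, applied to each
coordinate, now yields
\[
\frac1{\sqrt P}\sum_t(\widehat S_{t+1}-S_{t+1})
=O_p\bigl(\sqrt P\,r_T^2+r_T\sqrt\Gamma+b_T\Gamma/\sqrt P\bigr)=o_p(1).
\]
It also shows that
$r_S=(P^{-1}\sum_t|\widehat S_{t+1}-S_{t+1}|^2)^{1/2}$ is
$O_p(r_T+b_T\sqrt{\Gamma/P})$. Since $\E|S_{t+1}|^2=O(1)$,
Cauchy--Schwarz bounds the difference between feasible and oracle sample
autocovariances by $O_p(r_S+r_S^2)$, uniformly in the lag. Thus
$\widehat\Omega-\widetilde\Omega=O_p(L_Pr_S)=o_p(1)$. Slutsky's theorem
gives the limit of $J_P$.\qed

\section{Sharpness}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $h$ from \eqref{eq:h}, and choose $C$ so that $\Lambda_n\ge2h+4$.
In particular, $h\le n$. Write $f_t=f_t'+f_t''$, where $f_t'$ contains
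the terms with $t-s\le h$. For each fixed $z$, all terms are centered,
so $\E\mu f_t=\E\mu f_t''=0$. The correlation bound and
$\bar\psi^2\le\psi\bar\psi$ give
\[
\E\mu f_t^2+\E\mu(f_t'')^2\le Cn\iint\bar\psi^2\,d\mu\,d\mu\le Cn\Lambda_n .
\]
We have $|f_t''|\le n^2$, and the states that determine $f_t''$ are
independent of $Z_t$ up to a total variation error of $n^{-5}$. Hence
$|\E f_t''(Z_t)|\le2$ and $\E f_t''(Z_t)^2\le Cn\Lambda_n$.

Let $H=\sum_{m=1}^h\E\bar\psi(Z_0,Z_m)\ge\Lambda_n$. The centering
integrals lie in $[0,1]$, and
$0\le\sum_{m\le h}\bar\psi(Z_{t-m},Z_t)\le hn$. Therefore
\[
\E f_t'(Z_t)\ge H-h,\qquad\E f_t'(Z_t)^2\le2hnH+2h^2 .
\]
It follows that $\E f_t(Z_t)\ge H/2$ and $V\le CPhnH$. Thus
\[
\frac{\E\sum_t\{f_t(Z_t)-\mu f_t\}}{\sqrt V}
\ge c\sqrt{\frac{PH}{hn}}\ge c\sqrt{\frac{\Lambda_nP}{\ell_nn}}
\ge c\,\ell_n^{-5/2}\sqrt\Gamma ,
\]
where the last step uses $P\ge n$.\qed

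\subsection{Proof of Proposition~\ref{prop:fail}}

Write $r=r_T$. In both examples the ES model is a constant and the test
function is a symmetric sign $W_t$, so $k_0(X_t)=W_t$. Components that
are not mentioned are set to their population values. The oracle scores
and their lagged products will be martingale differences with bounded
second moments. Hence $\sum_tS_{t+1}=O_p(\sqrt P)$ and
$\widetilde\Omega\xrightarrow{p}\E\varepsilon_{t+1}^2>0$. We will also
have $\max_t|\widehat S_{t+1}-S_{t+1}|=O_p(r)$, so $\widehat\Omega$ has
the same limit. It therefore suffices to show that
$P^{-1/2}|\sum_t(\widehat S_{t+1}-S_{t+1})|\xrightarrow{p}\infty$.

\emph{Part (i): construction.}
Let $N=\lceil r^{-2}\log^5T\rceil$, so that $N\le R$ for large $T$. The
pair $(I_t,\sigma_t)\in\{1,\dots,N\}\times\{-1,1\}$ keeps its previous
value with probability $1/2$ and is otherwise redrawn uniformly. Call
the periods between redraws spells. Given this chain, the outcomes are
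independent, and $Y_{t+1}$ has density
$1+\sigma_t(\alpha-\one\{y\le\alpha\})$ on $[0,1]$. Let the $W_t$ be iid
signs independent of everything else, and let $X_t=(1,W_t,I_t)$.

Given $X_t$, the outcome is uniform, so the null holds with $q_0=\alpha$
and $e_0=\alpha/2$. The variables
$A_{t+1}=1-\alpha^{-1}\one\{Y_{t+1}\le\alpha\}$ satisfy
$\E[A_{t+1}\mid\sigma_t]=(1-\alpha)\sigma_t$. The chain
$Z_t=(I_t,\sigma_t,W_t,Y_{t+1})$ has maximal correlation $1/2$. Its
density $\psi$ equals $N+1/2$ when $(I,\sigma)$ is unchanged and $1/2$
otherwise. Thus $\Gamma\asymp N\log^4T$, which gives
$r^2\Gamma\asymp\log^9T$ and $r\Gamma=o(\sqrt P)$. At $x=(1,w,j)$, define
\[
\widehat q_t(x)=\alpha+\gamma\,w\sum_{s=0}^{t-1}\one\{I_s=j\}A_{s+1},
\qquad\gamma=\frac{r\sqrt{N/T}}{\log^2T}.
\]
This fit is symmetric in the training rows.

\emph{Part (i): learning rate.}
With probability tending to one, every spell in the sample has length at
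most $C\log T$, and every label $j$ is used by at most $C(T/N)\log T$
spells. Condition on redraw times and labels with these properties. The
$A_{s+1}$ are then centered, and they are independent across spells.
Hoeffding's inequality and a union bound over $(t,j)$ give
$\sup_{t,x}|\delta_t(x)|\le Cr$ with probability tending to one. This
verifies Assumption~\ref{ass:learners}.

\emph{Part (i): divergence.}
By \eqref{eq:lin} and the uniform law of the outcomes,
\[
\sum_t(\widehat S_{t+1}-S_{t+1})=\gamma\,\mathcal U+O_p(Pr^2),
\qquad
\mathcal U=\sum_t\sum_{s=0}^{t-1}\one\{I_s=I_t\}A_{s+1}A_{t+1}.
\]
Each pair $s<t$ within one spell has conditional mean $(1-\alpha)^2$.
With probability tending to one there are at least $P/3$ such pairs, and
their sum has conditional variance $O(T\log^4T)$. The remaining terms
form a sum over pairs of distinct spells with a common label. Its
summands are centered and of size $O(\log^2T)$. They are uncorrelated,
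because in two different pairs some spell appears only once. Their sum
therefore has conditional variance $O(T^2N^{-1}\log^5T)=o(P^2)$. Thus
$\mathcal U\ge cP$ with probability tending to one. Since
$\gamma\sqrt P\asymp\sqrt{\log T}$ and $Pr^2=o(\sqrt P)$, the claim
follows.

\emph{Part (ii).}
Let the $Y_t$ be iid standard normal, $W_t=\operatorname{sign}Y_t$, and
$X_t=(1,W_t)$. The chain $Z_t=(W_t,Y_{t+1})$ has $\Psi=2$ almost surely.
The symmetric fit
\[
\widehat e_t=e_0+r\sum_{s=0}^{t-1}(\operatorname{sign}Y_{s+1}-W_s)
=e_0+r(W_t-W_0)
\]
is a constant function of $x$ with error at most $2r$. It gives
\[
\sum_t(\widehat S_{t+1}-S_{t+1})=-r\sum_t(1-W_0W_t)=-rP\{1+o_p(1)\},
\]
and $r\sqrt P\to\infty$.\qed

\section{Subsampling}

\subsection{Proof of Theorem~\ref{thm:sub}}

Condition on any seeds other than the retention indicators. Write
$f_t^c=f_t-\mu f_t$ and $\kappa=(1-\pi)^h$, and let $\E_*$ integrate
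over the retention indicators only. Given the data, the variables
$f_t^c(D_t)$ are independent. Hence
\begin{equation}\label{eq:subsplit}
\E\Bigl|\sum_tf_t^c(D_t)\Bigr|
\le\E\Bigl|\sum_t\E_*f_t^c(D_t)\Bigr|
+\Bigl(\sum_t\E f_t^c(D_t)^2\Bigr)^{1/2}.
\end{equation}
Neither term on the right changes if all origins share one iid sequence
$(\xi_s)$ of retention indicators. We assume this from now on.

\emph{Cutting at empty cells.}
Fix a residue class $\mathcal C$ modulo $h$. For $t\in\mathcal C$, call
the cell $\{t,\dots,t+h-1\}$ empty if all its indicators are zero. This
event has probability $\kappa$ and is independent of the data and of
$f_t$. Let $\tau_0<\tau_1<\cdots$ be the starting dates, from $R$
onward, of empty cells. Put $F_i=f^c_{\tau_i}$ if $\tau_i<T$, and
$F_i=0$ otherwise. Summing over origins in $\mathcal C$,
\begin{equation}\label{eq:cut}
\sum_{t\in\mathcal C}\E_*f_t^c(D_t)=\frac1\kappa\E_*\sum_{i=0}^TF_i(D_{\tau_i}).
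\end{equation}
The same identity holds for squares. Likewise,
$\sum_i\E\|F_i\|_2^2\le\kappa V_{\mathcal C}$, where
$V_{\mathcal C}=\sum_{t\in\mathcal C}\E\mu f_t^2$.

Let piece $0$ be the string $(D_s,\xi_s)$, $0\le s\le\tau_0$. For
$i\ge1$, let piece $i$ be the string with $\tau_{i-1}+h\le s\le\tau_i$,
without its dates. All retained rows before $\tau_i$ lie in pieces
$0,\dots,i$, and $\tau_i$ is determined by $i$ and the total length of
these pieces. Thus $F_i$ is a function of piece $0$ and the
\emph{unordered} pieces $1,\dots,i$.

Given the indicators, blocking replaces the data in pieces $0,\dots,T$
by independent copies, at a total variation cost of at most
$T\beta(h)\le1/T$. This changes $\E|\sum_iF_i(D_{\tau_i})|$ by $O(b)$
and the expected sums of squares by $O(b^2)$. After the replacement,
pieces $1,\dots,T$ are iid and independent of piece $0$. Their last rows
$D_{\tau_i}$ have law $\mu$.

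\emph{A reverse martingale.}
Let $\widehat\mu_i$ be the empirical law of
$D_{\tau_1},\dots,D_{\tau_i}$. Given piece $0$, the unordered pieces
$1,\dots,i$, and all later pieces, the row $D_{\tau_i}$ has law
$\widehat\mu_i$. Therefore the variables
$F_i(D_{\tau_i})-\widehat\mu_iF_i$, $i\ge1$, are reverse martingale
differences. Their second moments are at most
$\E F_i(D_{\tau_i})^2=\E\widehat\mu_iF_i^2$.

Bernstein's inequality and a union bound over the list provide variables
$H_i\ge0$ with $\E H_i\le Cd$ such that, for the centered version $F$ of
every function in the list,
\[
|\widehat\mu_iF|\le\|F\|_2\sqrt{H_i/i}+bH_i/i,\qquad
\widehat\mu_iF^2\le2\|F\|_2^2+b^2H_i/i .
\]
Sum over $1\le i\le T$, use Cauchy--Schwarz, and bound $|F_0|$ by $2b$.
After restoring the original law, we obtain
\[
\E\Bigl|\sum_iF_i(D_{\tau_i})\Bigr|
\le C\bigl(\sqrt{\kappa V_{\mathcal C}\,d\log T}+bd\log T\bigr),
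\]
\[
\sum_i\E F_i(D_{\tau_i})^2\le C(\kappa V_{\mathcal C}+b^2d\log T).
\]
Divide by $\kappa$ as in \eqref{eq:cut}, and sum over the $h$ classes
using $\sum_{\mathcal C}\sqrt{V_{\mathcal C}}\le\sqrt{hV_0}$. The first
claim follows from \eqref{eq:subsplit} and $\Gamma_*\ge1$. The second
follows from $f_t^2\le2(f_t^c)^2+2\mu f_t^2$.\qed

\subsection{Proof of Corollary~\ref{cor:sub}}

For an error triple $(\delta,B,\Delta)$, define
\[
\mathcal L=k_0A\delta-k_0B+\varepsilon\Delta,\qquad
\mathcal M=\mathcal N(\delta)+\delta^2+B^2+|\Delta|^2,\qquad
\mathcal Q=|\delta|+|B|+|\varepsilon||\Delta| .
\]
By \eqref{eq:f}, \eqref{eq:lin}, and boundedness, the score error $f$
satisfies $|f-\mathcal L|\le C\mathcal M$ and $|f|\le C\mathcal Q$. As
functions of the triple, $\mathcal L$ is linear, while $\mathcal M$ and
$\mathcal Q^2$ are convex. It therefore suffices to bound
$\E|\sum_t\mathcal L_t(D_t)|$, $\E\sum_t\mathcal M_t(D_t)$, and
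$\E\sum_t\mathcal Q_t(D_t)^2$ for a single subsampled fit at each origin.
For such fits, the assumptions give
\[
\sum_t\E\bigl[|\mu\mathcal L_t|+\mu\mathcal M_t
+\mu|\mathcal L_t|^2+\mu\mathcal M_t^2+\mu\mathcal Q_t^2\bigr]
\le CPr_T^2 .
\]
Let $b=P^{1/q}$ and replace $\varepsilon$ by
$\varepsilon\one\{|\varepsilon|\le b\}$. Since $\Delta_t$ is bounded,
this changes $\sum_t\mathcal L_t(D_t)$ and $\sum_t\mu\mathcal L_t$ by at
most $CPb^{1-q}=Cb$ in $L^1$. It changes $\E\sum_t\mathcal Q_t(D_t)^2$
by at most $CPb^{2-q}=Cb^2$. The three functions are now bounded by $Cb$
and range over lists of size at most $e^d$. Theorem~\ref{thm:sub} yields
\[
\E\Bigl|\sum_t(\widehat S_{t+1}-S_{t+1})\Bigr|
\le C(Pr_T^2+r_T\sqrt{P\Gamma_*}+b\Gamma_*)=o(\sqrt P)
\]
and $\E\sum_t|\widehat S_{t+1}-S_{t+1}|^2\le C(Pr_T^2+b^2\Gamma_*)$.
Studentization follows as in the proof of Theorem~\ref{thm:ES}.\qed

\end{document}
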